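\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[numbers]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{clm}[thm]{Claim}
\newtheorem{observation}{Observation}
\newtheorem*{restateA}{Theorem \ref{thm:main}}
\newtheorem*{restateB}{Theorem \ref{thm:grades}}
\newtheorem*{restateC}{Theorem \ref{thm:random}}
\DeclareMathOperator{\tp}{top}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{center}
{\Large\bf The Worst-Case Subsidy for Bundling by Rankings Is $n-O(1)$}\\[.5cm]
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We study envy-free division with subsidies when the goods must be packed into bundles before their exact values are known. There are $n$ agents with additive valuations, and no good is worth more than a dollar. \citet{BDN20} showed that one dollar per agent suffices if the bundles are formed from the exact values. Round robin needs only the agents' rankings, and its bundles, once optimally assigned, require at most $n-1$ dollars per agent. We prove that this is optimal up to an additive constant. For $n\ge 52$ and an unrestricted number of goods, no deterministic rule that forms the bundles from rankings can guarantee a maximum payment below $n-10$, even though the assignment and the payments may use the exact values. If the rule also learns every value to a precision independent of the number of goods, it still cannot guarantee less than $(n-10)/2$. In contrast, a randomized rule that sees the rankings and $O(\log(n/\eps))$ bits of each value achieves $1+\eps$ dollars per agent with probability at least $1-\eps$.
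\end{abstract}

\section{Introduction}
Suppose $m$ indivisible goods are to be divided among $n$ agents, and money may be added so that nobody envies anybody else. Three decisions must be made: how to pack the goods into $n$ bundles, who receives each bundle, and how much each agent is paid. For additive valuations in which every good is worth at most one dollar, \citet{BDN20} showed that nobody need be paid more than one dollar. Their algorithm repeatedly allocates a maximum-weight matching between the agents and the remaining goods.

That algorithm closely resembles \emph{round robin}, in which the agents take turns picking a favourite good. Both give each agent one good per round, and both leave her with a good at least as valuable as any that remains. But round robin uses only the agents' \emph{rankings} of the goods, whereas a maximum-weight matching uses their numerical values. Are the numbers needed?

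For the last two decisions they certainly are. A single good must go to an agent who values it most, and the payments depend on how much it is worth. These decisions, however, require only $n$ numbers from each agent, one per bundle. It is the first decision that consumes a value for every good. So imagine an executor who asks the heirs to rank the goods, makes up $n$ lots, and only then asks what each lot is worth. How much money must the executor be prepared to spend?

We show that the answer is $n-O(1)$ dollars for the best-paid agent and $n^2/2-O(n)$ dollars in total. Thus no deterministic way of bundling from rankings is appreciably better than round robin in the worst case. Nor does it help much to learn the values approximately: at any fixed precision, a linear subsidy is still needed. Approximate values combined with randomization, on the other hand, bring the subsidy back to almost one dollar.

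\subsection{Related Work}
Monetary compensation for indivisible goods goes back at least to \citet{Mas87}, who considered one good per agent. The procedure of \citet{HRS02} starts from a packing of the goods into bundles and then finds an assignment and side payments. \citet{HS19} began the study of worst-case subsidies for many goods, and their conjectured bound for additive valuations was proved in \cite{BDN20}. \citet{LMS26} extended the one-dollar bound to mixtures of goods and chores. For monotone valuations, the bound of $2(n-1)$ per agent in \cite{BDN20} was improved by \citet{KMS24} and by \citet{DS26}, and then to $O(\log n)$ by \citet{DMS27}. All of these bounds assume access to the valuations while the bundles are formed.

The closest result to ours is due to \citet{KMS24}. They show that the bundles of any allocation that is envy-free up to one good (EF1) can be reassigned and made envy-free with at most $n-1$ dollars per agent and $\binom n2$ dollars in total. This applies to round robin. They also exhibit one EF1 allocation for which both bounds are attained. That example does not constrain a rule that chooses its own bundles; we need rankings for which \emph{every} bundling is bad. \citet{KMN25} prove a quadratic lower bound on the total subsidy under a different restriction, namely that the goods arrive online.

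Fair division from rankings has been studied extensively without money. See \citet{AGM15} for ordinal notions of envy-freeness, \citet{HS21} for welfare guarantees, and \citet{FKV26} for approximate EFX with limited cardinal information. We are not aware of earlier work on the subsidy required by bundles formed from rankings.

Our lower bound starts from the counterexample of \citet{NNN12} to Beck's three permutations conjecture; see also \citet{Fra18}. Lemma~\ref{lem:three} adapts their construction and induction to sets of density $1/n$. A link between discrepancy on prefixes and ordinal envy appears in \citet{JKS19}. The use of agents with opposite preferences to force an even split appears in the work of \citet{MS22} on fair division among groups.

\subsection{Our Results}
Throughout, valuations are additive and every good has value in $[0,1]$. A \emph{bundling} is a partition of all the goods into $n$ bundles. A \emph{settlement} is an assignment of these bundles to the agents, together with non-negative payments, that is envy-free. In Sections~\ref{s:instance} and~\ref{s:lower} we prove our main theorem.

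\begin{thm}\label{thm:main}
For every $n\ge 52$ and $\eps>0$ there are $n$ rankings of a finite set of goods with the following property. For every bundling there are valuations, consistent with the rankings, under which every settlement pays at least $n-10-\eps$ dollars to some agent and at least $\binom{n-9}{2}-\eps$ dollars in total.
\end{thm}

So round robin is within nine dollars of the best possible maximum payment, and within a factor $1+O(1/n)$ of the best possible total. It is not always exactly optimal: for three agents, we show that rankings suffice for one dollar each.

Next suppose that, besides her ranking, each agent gives every good a \emph{grade} from $1$ to $q$, which locates its value in an interval of length $1/q$. Call this a \emph{$q$-report}.

\begin{thm}\label{thm:grades}
For every $n\ge 52$, $q\ge1$ and $\eps>0$ there are $q$-reports on a finite set of goods with the following property. For every bundling there are consistent valuations under which every settlement pays at least $(n-10)/2-\eps$ dollars to some agent.
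\end{thm}

In both theorems the valuations depend on the bundling, so these are bounds for deterministic rules. In Section~\ref{s:random} we show that, once there are enough grades, this restriction is essential.

\begin{thm}\label{thm:random}
For every $n\ge2$ and $0<\eps<1$ there is a $q=O(n^6\eps^{-3}\log(n/\eps))$ and a polynomial-time randomized rule that forms a bundling from $q$-reports with the following property. For any fixed consistent valuations, with probability at least $1-\eps$ there is a settlement that pays each agent at most $1+\eps$ dollars.
\end{thm}

Our lower bounds use a compactness argument and give no explicit bound on the number of goods. That number is necessarily large: known discrepancy bounds imply that a linear subsidy can be forced only when $m\ge 2^{\Omega(\sqrt n)}$ (see Section~\ref{ss:upper}). We do not determine the subsidy required for polynomially many goods, or by randomized rules that see only rankings.

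\section{The Bundling Problem}
Let $I=[n]$ be the set of agents, where $n\ge2$, and let $J$ be the set of goods. Agent $i$ has value $v_i(j)\in[0,1]$ for good $j$, and $v_i(S)=\sum_{j\in S}v_i(j)$. A bundling is a partition $(B_1,\dots,B_n)$ of $J$ into possibly empty sets. We often refer to a bundle by its index.

Given a real $n\times n$ matrix $V$, a settlement consists of a bijection $\pi:I\to[n]$ and a vector $p\in\mathbb R_{\ge0}^n$ such that
\[
V_{i,\pi(i)}+p_{\pi(i)}\ \ge\ V_{i,k}+p_k\qquad\forall i\in I,\ \forall k\in[n].
\]
A settlement for a bundling and a profile of valuations is a settlement for $V_{i,k}=v_i(B_k)$. Thus $p_k$ is paid to whoever receives $B_k$.

A $q$-report of agent $i$ consists of a strict ranking of $J$ and grades $g_i(j)\in[q]$ that do not increase down the ranking. A valuation $v_i$ is \emph{consistent} with the report if it does not increase down the ranking and
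\[
\frac{g_i(j)-1}{q}\ \le\ v_i(j)\ \le\ \frac{g_i(j)}{q}\qquad\forall j\in J.
\]
A $1$-report is simply a ranking. The valuations consistent with a report form a convex set. A \emph{prefix} of a ranking is a possibly empty initial segment of it.

We will use two simple facts. The first holds because there are finitely many bijections, and the second because identical agents must be equally well off in a settlement.

\begin{observation}\label{obs:closed}
For compact $K\subseteq\mathbb R^n_{\ge0}$, the set of matrices having a settlement with $p\in K$ is closed. It is also invariant under adding a constant to a row.\footnote{In particular, our lower bounds do not rely on ties. The valuations that strictly decrease down the ranking and lie strictly inside the grade intervals are dense among the consistent valuations.}
\end{observation}

\begin{observation}\label{obs:common}
If all agents have the same valuation $w$, then $|w(B_k)-w(B_l)|=|p_k-p_l|$ for all bundles $k,l$ in every settlement.
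\end{observation}

\subsection{Upper Bounds on the Subsidy}\label{ss:upper}
We need three known results. If agent $i$ holds the bundle $A_i$, the \emph{envy graph} is the complete digraph on $I$ in which arc $(i,k)$ has weight $v_i(A_k)-v_i(A_i)$.

\begin{thm}\label{thm:HS}
\cite{HS19} If the bundles are assigned so as to maximize total value, then the envy graph has no cycle of positive weight. Paying each agent the maximum weight of a (possibly empty) path starting at her gives a settlement.
\end{thm}

\begin{thm}\label{thm:BDN}
\cite[Sections 3 and 4]{BDN20} Suppose $n$ divides $|J|$ and the goods are allocated in rounds, each of which gives every agent one remaining good according to a maximum-weight matching. Then some payments $p\in[0,1]^n$ make the resulting allocation envy-free.
\end{thm}

\begin{thm}\label{thm:KMS}
\cite[Lemma 3]{KMS24} If $V_{i,k}\le V_{i,i}+\beta$ for all $i$ and $k$, then $V$ has a settlement whose $r$th largest payment is at most $(n-r)\beta$, for each $r\in[n]$.
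\end{thm}

Round robin leaves every agent with envy at most one. By Theorem~\ref{thm:KMS}, it therefore guarantees $n-1$ dollars per agent and $\binom n2$ in total.

There is a second natural approach, which is to make all the bundles look alike. The prefixes of $n$ rankings have hereditary discrepancy $O(\sqrt n\log m)$ \cite{SST01}. Hence, by \cite{DS03}, some bundling splits every prefix evenly up to an error of this order. A consistent valuation is a convex combination of indicators of prefixes, so all arcs of the envy graph then have weight at least $-O(\sqrt n\log m)$. Closing a path into a cycle, as in \cite[Lemma 4.1]{BDN20}, bounds every payment by $O(\sqrt n\log m)$.

The bundles need not look alike to everyone, as the following claim shows.

\begin{clm}\label{clm:three}
For three agents, a bundling can be chosen from the rankings so that every consistent profile has a settlement paying at most one dollar per agent.
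\end{clm}
\begin{proof}
Add worthless goods at the bottom of the rankings until $3$ divides $|J|$. Cut the rankings of agents $1$ and $2$ into consecutive triples, and regard each good as an edge joining its two triples. This bipartite multigraph is $3$-regular, so it splits into three perfect matchings. Take these as the bundles. Each bundle has one good from each triple. By telescoping, agents $1$ and $2$ each value any two bundles within one dollar of each other.

Assign the bundles to maximize total value and take a nonempty path from $s$ to $t$ in the envy graph. If $t\ne3$ then the arc $(t,s)$ has weight at least $-1$, so the path has weight at most $1$. If $t=3$, let $i$ be the preceding agent. The subpath from $s$ to $i$ has weight at most $v_i(A_i)-v_i(A_s)$, since no cycle is positive. So the whole path has weight at most $v_i(A_3)-v_i(A_s)\le1$. Now apply Theorem~\ref{thm:HS}.
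\end{proof}

This rule ignores agent $3$ entirely, and none of its bundles has an intended owner. That is the main difficulty in proving a lower bound. We cannot assume that a good bundling resembles an EF1 allocation, or indeed any fixed allocation.

\section{A Hard Instance from Three Permutations}\label{s:instance}
In this section we construct a sequence of ever larger instances and suppose that each has a bundling with bounded subsidy. In a large instance, a tiny change to an agent's values for the goods can cause a huge change in her values for the bundles. We record the possible directions of such changes in a convex cone, one for each agent. We then prove two properties of these cones, from which Section~\ref{s:lower} derives the lower bounds.

\subsection{No Bundle Keeps Up with Three Rankings}
We begin with the variant of \cite{NNN12} that we need. It says that a set holding about a $1/n$ share of the goods must fall far short of that share on some prefix.

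\begin{lem}\label{lem:three}
For every integer $h\ge0$ there is a finite set $X_h$ with three linear orders, indexed by $\mathbb Z_3$, such that the following holds. Given $Y\subseteq X_h$, write $s(P)=|P|/n-|P\cap Y|$. Then some prefix $P$ of one of the orders satisfies $3s(P)\ge h/n-2|s(X_h)|$.
\end{lem}
\begin{proof}
Take a complete ternary tree of height $h$, with the children of each node indexed by $\mathbb Z_3$. Give the root type $+$. The children of a node of type $+$ have types $+,+,-$, and those of a node of type $-$ have types $-,-,+$. Place one element at each leaf of type $+$ and $n-1$ elements at each leaf of type $-$. Identify a node with the set of elements below it, and let $X_h$ be the root. Every node $N$ has $|N|\equiv\pm1\pmod n$, according to its type. Hence
\begin{equation}\label{eq:gap}
|s(N)|\ \ge\ 1/n.
\end{equation}
Order $r$ lists the children of every node in the sequence $r,r+1,r+2$. Within a leaf it is arbitrary.

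For each of the three orders, take the largest value of $s$ on a prefix of its restriction to $N$. Let $M(N)$ be the sum of these three numbers, and put $\phi(y)=\min(y,2y)$. We show by induction that a node of height $t$ satisfies
\[
M(N)\ \ge\ \phi(s(N))+t/n .
\]
Applied to the root, this proves the lemma. For a leaf it holds because $M(N)\ge3\max(0,s(N))$.

Let $N$ have children $N_0,N_1,N_2$, and write $s_c=s(N_c)$ and $\sigma=s(N)=s_0+s_1+s_2$. The child $N_c$ comes first in one order, follows only $N_{c-1}$ in another, and comes last in the third. Therefore $M(N)\ge M(N_c)+2s_{c-1}+s_{c+1}$. It suffices to find a $c$ for which
\[
G_c\ :=\ 2s_{c-1}+s_{c+1}+\phi(s_c)-\phi(\sigma)\ \ge\ 1/n .
\]
We use (\ref{eq:gap}) in each of the following two cases.
\begin{itemize}
\item[(i)] $\sigma>0$. Here $G_c=s_{c-1}+\min(0,s_c)$. If at least two of $s_0,s_1,s_2$ are positive, choose $c$ with $s_{c-1},s_c>0$; then $G_c=s_{c-1}\ge1/n$. Otherwise choose $c$ so that $s_{c-1}$ is the only positive one; then $G_c=\sigma-s_{c+1}\ge2/n$.
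\item[(ii)] $\sigma<0$. Here $G_c=-s_{c+1}-\max(0,s_c)$. If at least two of $s_0,s_1,s_2$ are negative, choose $c$ with $s_c,s_{c+1}<0$; then $G_c=-s_{c+1}\ge1/n$. Otherwise choose $c$ so that $s_{c+1}$ is the only negative one; then $G_c=s_{c-1}-\sigma\ge2/n$.\qedhere
\end{itemize}
\end{proof}

\subsection{The Instances and Their Cones}
Fix $n$ and $q$. The instance $\mathcal I_h$ consists of a \emph{head} $H$, which every agent ranks first, followed by a \emph{tail}.

The head does not depend on $h$, and all agents rank it in the same way. It is made up of $q$ consecutive \emph{sections}, each of $2qn^3+1$ goods, with grades $q,q-1,\dots,1$.

Every good in the tail has grade $1$. The tail contains one copy of $X_h$, called a \emph{block}, for each of the $6^n$ labellings $\lambda:I\to\mathbb Z_3\times\{+,-\}$. All agents rank the blocks in the same sequence. Within the block of $\lambda$, agent $i$ uses order $r$ if $\lambda(i)=(r,+)$, and the reverse of order $r$ if $\lambda(i)=(r,-)$.

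A \emph{head valuation} is a consistent valuation that is zero on the tail. These are the same for all agents and all $h$. Let $\bar u$ be the head valuation that puts every good of $H$ at the upper end of its grade interval. If $P$ is a prefix of agent $i$'s ranking of the tail, then $\bar u+\frac1q\mathbf 1_P$ is consistent for agent $i$.

Call a compact set $K\subseteq[0,n^2]^n$ \emph{sufficient} if each $\mathcal I_h$ has a bundling $(B^h_1,\dots,B^h_n)$ for which every consistent profile has a settlement with $p\in K$. Our task is to show that a sufficient set must contain large payments. So fix a sufficient set $K$ and the corresponding bundlings.

Let $W$ be the space of vectors in $\mathbb R^n$ whose coordinates sum to zero. For an additive function $w$ on the goods of $\mathcal I_h$, define $x^h(w)\in W$ by
\[
x^h(w)_k\ =\ w(B^h_k)-\frac1n\sum_{l=1}^n w(B^h_l).
\]
This is linear in $w$. We write $x^h(P)$ for $x^h(\mathbf 1_P)$.

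\begin{clm}\label{clm:bounded}
If $Q$ is a block or a union of initial blocks, then $\|x^h(Q)\|_\infty\le4qn^2$. Moreover, every bundle contains a good from every section.
\end{clm}
\begin{proof}
By Observation~\ref{obs:common}, $\|x^h(w)\|_\infty\le n^2$ whenever $w$ is consistent for all agents. This applies to $\bar u$, to $\bar u+\frac1q\mathbf 1_Q$ for a union $Q$ of initial blocks, and to $\bar u-\frac1q\mathbf 1_S$ for a section $S$. Thus $x^h(Q)$ and $x^h(S)$ have norm at most $2qn^2$. The first statement follows because a block is the difference of two unions of initial blocks. The second follows because $|S|/n>2qn^2$.
\end{proof}

Take a labelling $\lambda$, its block $X$, and a bundle $z$. Apply Lemma~\ref{lem:three} with $Y=X\cap B^h_z$, so that $s(P)=-x^h(P)_z$. By Claim~\ref{clm:bounded}, we obtain prefixes $P^h_{\lambda,z}$, each of one of the three orders on $X$, with
\[
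x^h(P^h_{\lambda,z})_z\ \longrightarrow\ -\infty\qquad\text{as }h\to\infty .
\]
There are finitely many pairs $(\lambda,z)$ and finitely many partitions of $H$. We may therefore pass to a subsequence of values of $h$ along which
\begin{itemize}[noitemsep]
\item the sets $H_k=H\cap B^h_k$ do not depend on $h$;
\item each $P^h_{\lambda,z}$ is a prefix of an order $r(\lambda,z)$ that does not depend on $h$;
\item each $x^h(P^h_{\lambda,z})/\|x^h(P^h_{\lambda,z})\|_\infty$ converges to a vector $d^{\lambda,z}\in W$.
\end{itemize}
All limits below are taken along this subsequence.

Define $C_i$ to be the set of $d\in W$ for which there are valuations $w^h$, consistent for agent $i$ in $\mathcal I_h$, and reals $\theta_h\ge0$ such that
\[
\theta_h\to0\qquad\text{and}\qquad\theta_h\,x^h(w^h)\to d .
\]
Clearly $C_i$ contains $0$ and is closed under non-negative scaling. It is closed under addition because the consistent valuations form a convex set. So $C_i$ is a convex cone.

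For $d\in W$, the \emph{top set} $\tp(d)$ is the set of coordinates at which $d$ is largest. The next claim lets us restrict each agent to a top set of our choice, and still choose her values on the head freely.

\begin{clm}\label{clm:limit}
For each agent $i$, take a vector $d_i\in C_i$ and a head valuation $u_i$. Then there are a bijection $\pi$ and a vector $p\in K$ such that, for every $i$, we have $\pi(i)\in\tp(d_i)$ and
\[
u_i(H_{\pi(i)})+p_{\pi(i)}\ \ge\ u_i(H_k)+p_k\qquad\forall k\in\tp(d_i).
\]
\end{clm}
\begin{proof}
Choose $t>0$ so large that, in each vector $td_i$, every coordinate outside the top set is more than $|H|+n^2$ below the maximum. Let $w_i^h$ and $\theta_{i,h}$ witness that $td_i\in C_i$. For large $h$, the valuation
\[
v_i^h\ =\ (1-\theta_{i,h})\,u_i+\theta_{i,h}\,w_i^h
\]
is consistent for agent $i$. The vectors $x^h(v_i^h)$ converge, and the limit differs by a constant from the vector $\bigl(u_i(H_k)+t(d_i)_k\bigr)_{k\in[n]}$. By Observation~\ref{obs:closed}, the matrix with these rows has a settlement $(\pi,p)$ with $p\in K$. The choice of $t$ forces $\pi(i)\in\tp(d_i)$. For $k\in\tp(d_i)$ the terms involving $d_i$ cancel, which gives the inequality.
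\end{proof}

A \emph{team} $\Gamma$ is a nonempty set of agents, each carrying a sign $\sigma_i\in\{+,-\}$. Its cone is $C(\Gamma)=\bigcap_{i\in\Gamma}\sigma_iC_i$. The team is \emph{loyal} to bundle $z$ if $z\in\tp(d)$ for every $d\in C(\Gamma)$. Teams are disjoint if they have no agent in common.

\begin{lem}\label{lem:axioms}
The cones have the following two properties.
\begin{enumerate}[noitemsep]
\item[(A)] For any $d_1\in C_1,\dots,d_n\in C_n$ there is a bijection $\pi$ with $\pi(i)\in\tp(d_i)$ for all $i$.
\item[(B)] No three pairwise disjoint teams are loyal to the same bundle.
\end{enumerate}
\end{lem}
\begin{proof}
Property (A) is part of Claim~\ref{clm:limit}. For (B), take disjoint teams $\Gamma_0,\Gamma_1,\Gamma_2$ and a bundle $z$. Choose a labelling with $\lambda(i)=(r,\sigma_i)$ whenever $i\in\Gamma_r$. Let $X$ be its block and $Q$ the union of the earlier blocks. Now put $r=r(\lambda,z)$, $P=P^h_{\lambda,z}$ and $d=d^{\lambda,z}$. The vector $d$ is nonzero, sums to zero and has $d_z\le0$. Hence $z\notin\tp(d)$.

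It remains to check that $d\in C(\Gamma_r)$. Let $i\in\Gamma_r$. Put $P'=Q\cup P$ if her sign is $+$, and $P'=Q\cup(X\setminus P)$ if it is $-$. In either case $P'$ is a prefix of her ranking of the tail. By Claim~\ref{clm:bounded},
\[
x^h\Bigl(\bar u+\tfrac1q\mathbf 1_{P'}\Bigr)\ =\ \sigma_i\,\tfrac1q\,x^h(P)+O(1)\qquad\text{as }h\to\infty .
\]
Multiplying by $\theta_h=q/\|x^h(P)\|_\infty$, which tends to zero, gives $\sigma_id\in C_i$. So $\Gamma_r$ is not loyal to $z$.
\end{proof}

\section{Rankings Cannot Guarantee Less Than $n-10$ Dollars}\label{s:lower}
We would like to build a long path in the envy graph on which every arc has weight one. What could prevent this? An agent on the path might find some other bundle nearly as good as her own, and a reassignment could then cut the path short. We show that properties (A) and (B) allow us to exclude this for all but nine agents.

\subsection{The Peaks of a Group}
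A \emph{group} is a team in which every sign is $+$; a single agent counts as a group. A \emph{peak} of a group $G$ is an inclusion-minimal set of the form $\tp(d)$ with $d\in C(G)$. Call $G$ \emph{steady} if it has exactly one peak, and denote that peak by $T(G)$. Every top set contains a peak, so a steady group is loyal to precisely the bundles in $T(G)$.

\begin{clm}\label{clm:peaks}
Let $G$ be a group.
\begin{enumerate}[noitemsep]
\item[(a)] Every $d\in C(G)$ is constant on each peak of $G$, and distinct peaks of $G$ are disjoint.
\item[(b)] Every peak of $G$ has at least $|G|$ bundles. In particular, $G$ is steady if $|G|>n/2$.
\item[(c)] If $G$ is steady then so is every group $G'\supseteq G$, and $T(G)\subseteq T(G')$.
\end{enumerate}
\end{clm}
\begin{proof}
Let $T=\tp(d_0)$ be a peak, where $d_0\in C(G)$, and let $d\in C(G)$. For small $\eta>0$, the set $\tp(d_0+\eta d)$ consists of the elements of $T$ that maximize $d$ over $T$. By minimality, $d$ is constant on $T$. So a top set that meets $T$ contains $T$, which completes (a). For (b), apply property (A) with the vector $d_0$ for every member of $G$. For (c), we have $C(G')\subseteq C(G)$, so every peak of $G'$ contains $T(G)$. By (a) there is only one such peak.
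\end{proof}

Agent $i$ is \emph{confined} to a set $Z$ of bundles if $\tp(d)$ meets $Z$ for every $d\in C_i$. A team is \emph{flat} if its cone is $\{0\}$. A flat team is loyal to every bundle.

\begin{clm}\label{clm:confined}
Let $Z$ be a nonempty set of bundles.
\begin{enumerate}[noitemsep]
\item[(a)] At least $|Z|$ agents are confined to $Z$.
\item[(b)] Suppose a team $\Gamma$ contains two agents of opposite signs who are confined to $Z$, and every $d\in C(\Gamma)$ is constant on $Z$. Then $\Gamma$ is flat.
\end{enumerate}
\end{clm}
\begin{proof}
For (a), give each agent who is not confined to $Z$ a vector whose top set avoids $Z$. The bijection in property (A) must then assign every bundle of $Z$ to a confined agent. For (b), any $d\in C(\Gamma)$ attains both its maximum and its minimum in $Z$. Hence $d$ is constant, and so it is zero.
\end{proof}

\subsection{Almost Every Agent Has Her Own Bundle}
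The following lemma is the key to the proof.

\begin{lem}\label{lem:core}
Let $n\ge52$. There are disjoint sets of agents $S$ and $O$, with $|S|=n-9$, and an injective map $\kappa:S\cup O\to[n]$ such that:
\begin{enumerate}[noitemsep]
\item[(a)] for each $o\in O$, some $d\in C_o$ has $\tp(d)=\{\kappa(o)\}$;
\item[(b)] for all $a,b\in S$, possibly equal, some $d\in C_a$ has
\[
\{\kappa(a),\kappa(b)\}\ \subseteq\ \tp(d)\ \subseteq\ \{\kappa(a),\kappa(b)\}\cup\kappa(O).
\]
\end{enumerate}
\end{lem}
\begin{proof}
It is enough to find such an $S$ with at least $n-9$ agents. There are two cases.

\medskip\noindent
(i) \emph{No team of two agents is flat.}
Take a bundle $z$. Some agent $a$ is confined to $\{z\}$. Her peaks are disjoint, so she is steady and $z\in T(a)$. If $|T(a)|\ge2$ then another agent $b$ is also confined to $T(a)$. The team $\{a^+,b^-\}$ would then be flat, by Claims~\ref{clm:peaks}(a) and~\ref{clm:confined}(b). Hence $T(a)=\{z\}$. As $z$ was arbitrary, there is a bijection $\kappa:I\to[n]$ with $T(a)=\{\kappa(a)\}$ for every agent $a$.

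Every group $\{a,b\}$ is now steady, and its peak contains $\kappa(a)$ and $\kappa(b)$. If it never contains anything else, take $S=I$ and $O=\emptyset$. Otherwise there are distinct agents $a,b,c$ with $\kappa(c)\in T(\{a,b\})$. The team $E=\{a^+,b^+,c^-\}$ is flat, because each vector in its cone is both largest and smallest at $\kappa(c)$. Take $O=\{a,b,c\}$ and $S=I\setminus O$. For $a',b'\in S$, the peak $T(\{a',b'\})$ cannot contain $\kappa(c')$ for any $c'\in S\setminus\{a',b'\}$. If it did, then $E$, $\{a',b'\}$ and $\{c'\}$ would violate property (B). This proves the lemma in case (i).

\medskip\noindent
(ii) \emph{Some team $E$ of two agents is flat.}
Let $I'$ consist of the other $n-2$ agents. By property (B),
\begin{equation}\label{eq:disjoint}
\text{disjoint steady groups in $I'$ have disjoint peaks.}
\end{equation}
We proceed in four steps.

\smallskip
\emph{Step 1: every peak of an agent in $I'$ has at most three bundles.}
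Suppose $a\in I'$ has a peak $T$ with $|T|\ge4$. By Claim~\ref{clm:confined}(a), two agents $b,c\in I'$ are confined to $T$. Let $\Gamma$ be the team $\{b^+,c^-\}$, with $a^+$ added if $a\notin\{b,c\}$. For $d\in C(\Gamma)$, either $d$ or $-d$ lies in $C_a$, so $d$ is constant on $T$. Thus $\Gamma$ is flat. The remaining agents of $I'$ form a group of size at least $n-5>n/2$. This group is steady, and hence loyal to some bundle. Together with $E$ and $\Gamma$ it violates property (B).

\smallskip
\emph{Step 2: removing groups with oversized peaks.}
Call a steady group $G\subseteq I'$ \emph{loose} if $|G|\le3$ and $|T(G)|>|G|$. Let $\mathcal F$ be a maximal family of pairwise disjoint loose groups. Take any $t\le3$ of its members, $G_1,\dots,G_t$, and let $R$ be the rest of $I'$. Since $|R|\ge n-11>n/2$, the group $R$ is steady. By (\ref{eq:disjoint}) and Claim~\ref{clm:peaks}(b),
\[
n\ \ge\ |T(R)|+\sum_{l=1}^t|T(G_l)|\ \ge\ (n-2)+\sum_{l=1}^t\bigl(|T(G_l)|-|G_l|\bigr).
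\]
So $\mathcal F$ has at most two members. They contain at most six agents, and their peaks contain at most eight bundles. Let $I''$ be the set of agents of $I'$ that lie in no member of $\mathcal F$. Then $|I''|\ge n-8$, and $I''$ contains no loose group.

\smallskip
\emph{Step 3: some agent in $I''$ is steady.}
Suppose not. Let $U$ be a set of $n-8$ bundles outside the peaks of the members of $\mathcal F$. Every steady agent of $I'$ lies in a member of $\mathcal F$, so her peak avoids $U$ by Claim~\ref{clm:peaks}(c). For each other agent of $I'$, choose two of her peaks and join every bundle of the first to every bundle of the second. By Step 1, the resulting graph has at most $9(n-2)$ edges.

Now take a set $Z$ of three bundles in $U$. At least three agents are confined to $Z$, so one of them is in $I'$. She cannot be steady. Both of her chosen peaks meet $Z$, and therefore $Z$ contains an edge. Thus the complement of our graph on $U$ is triangle-free. By Mantel's theorem, that complement has at most $|U|^2/4$ edges. Consequently
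\[
9(n-2)\ \ge\ \binom{|U|}{2}-\frac{|U|^2}{4}\ =\ \frac{(n-8)(n-10)}{4},
\]
which is false for $n\ge52$.

\smallskip
\emph{Step 4: defining $\kappa$.}
Let $o\in I''$ be steady, and take $O=\{o\}$ and $S=I''\setminus\{o\}$. Any group $G\subseteq I''$ with $o\in G$ and $|G|\le3$ is steady and not loose, so $|T(G)|=|G|$. By Claim~\ref{clm:peaks}(c), we may define $\kappa$ through
\[
T(o)=\{\kappa(o)\}\qquad\text{and}\qquad T(\{o,a\})=\{\kappa(o),\kappa(a)\}\quad\forall a\in S.
\]
If $\kappa(a)=\kappa(b)$ for distinct $a,b\in S$, then the three agents $o,a,b$ would have top sets inside the same two bundles, contrary to property (A). So $\kappa$ is injective. It follows that $T(\{o,a,b\})=\{\kappa(o),\kappa(a),\kappa(b)\}$ for all $a,b\in S$. This peak is the top set of a vector in $C_a$, as required.
\end{proof}

\subsection{A Long Path in the Envy Graph}
We can now thread a path through the bundles of $\kappa(S)$ in any order we like. Write $L=n-9$.

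\begin{clm}\label{clm:path}
Let $k_1,\dots,k_L$ be any ordering of $\kappa(S)$ and let $u_2,\dots,u_L$ be any head valuations. Then some $p\in K$ satisfies
\[
p_{k_l}-p_{k_{l-1}}\ \ge\ u_l(H_{k_{l-1}})-u_l(H_{k_l})\qquad\text{for } l=2,\dots,L.
\]
\end{clm}
\begin{proof}
Let $a_l\in S$ be the agent with $\kappa(a_l)=k_l$. Give each agent of $O$ her vector from Lemma~\ref{lem:core}(a). Give $a_1$ the vector from Lemma~\ref{lem:core}(b) with $a=b=a_1$. For $l\ge2$, give $a_l$ the vector with $a=a_l$ and $b=a_{l-1}$, together with the head valuation $u_l$. Make all remaining choices arbitrarily and apply Claim~\ref{clm:limit}.

The bijection $\pi$ must send each $o\in O$ to $\kappa(o)$. It must then send $a_1$ to $k_1$ and, by induction, each $a_l$ to $k_l$. As $k_{l-1}$ lies in the top set of $a_l$, the inequality in Claim~\ref{clm:limit} gives the result.
\end{proof}

It remains to choose the head valuations. First let $q=1$. By Claim~\ref{clm:bounded}, every bundle contains a good of the head. Order $\kappa(S)$ according to the highest-ranked good in each bundle, best first. Let $u_l$ be the indicator of the goods ranked strictly above the best good of $H_{k_l}$. Then $u_l(H_{k_l})=0$ and $u_l(H_{k_{l-1}})\ge1$. Claim~\ref{clm:path} gives a vector $p\in K$ with $p_{k_l}\ge l-1$ for every $l$.

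We have shown that every sufficient set contains a vector with maximum at least $n-10$ and sum at least $\binom{n-9}2$. Therefore the compact set
\[
\Bigl\{p\in[0,n^2]^n:\ \max_kp_k\le n-10-\eps\ \text{ or }\ \sum_kp_k\le\tbinom{n-9}2-\eps\Bigr\}
\]
is not sufficient. Some instance $\mathcal I_h$ witnesses this, and our main theorem follows.

\begin{restateA}
For every $n\ge 52$ and $\eps>0$ there are $n$ rankings of a finite set of goods with the following property. For every bundling there are valuations, consistent with the rankings, under which every settlement pays at least $n-10-\eps$ dollars to some agent and at least $\binom{n-9}{2}-\eps$ dollars in total.\qed
\end{restateA}

Now let $q$ be arbitrary, let $K$ be sufficient, and take any ordering $k_1,\dots,k_L$ of $\kappa(S)$. For each $l\ge2$ we define two head valuations $u_l^+$ and $u_l^-$. In every section, mark one good of $H_{k_{l-1}}$; this is possible by Claim~\ref{clm:bounded}. Within a section, both valuations put the goods above the mark at the upper end of the grade interval and the goods below it at the lower end. The marked good is at the upper end in $u_l^+$ and at the lower end in $u_l^-$. The two valuations differ only on the $q$ marked goods, by $1/q$ on each. Hence
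\[
\bigl(u_l^+(H_{k_{l-1}})-u_l^+(H_{k_l})\bigr)+\bigl(u_l^-(H_{k_l})-u_l^-(H_{k_{l-1}})\bigr)\ =\ 1 .
\]
Apply Claim~\ref{clm:path} to our ordering with the valuations $u_l^+$, and to its reverse with the valuations $u_l^-$. Summing over $l$, we obtain $p,p'\in K$ with
\[
(p_{k_L}-p_{k_1})+(p'_{k_1}-p'_{k_L})\ \ge\ L-1\ =\ n-10 .
\]
So one of $p_{k_L}$ and $p'_{k_1}$ is at least $(n-10)/2$. Thus $[0,(n-10)/2-\eps]^n$ is not sufficient, which proves our second theorem.

\begin{restateB}
For every $n\ge 52$, $q\ge1$ and $\eps>0$ there are $q$-reports on a finite set of goods with the following property. For every bundling there are consistent valuations under which every settlement pays at least $(n-10)/2-\eps$ dollars to some agent.\qed
\end{restateB}

\section{Bounding the Subsidy with Grades and Randomization}\label{s:random}
Why not simply run the algorithm of \cite{BDN20} on the grades? Each round then makes an error of up to $1/q$, and Theorem~\ref{thm:grades} shows that these errors can add up. Our rule uses a maximum-weight matching only in the few rounds where much is at stake. In the others it uses a fair lottery, so that the errors tend to cancel. Set
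\[
\gamma=\frac{\eps}{2n},\qquad\delta=\frac{\gamma^2}{4n\ln(n^2/\eps)},\qquad q=\left\lceil\frac{n^2}{\gamma\delta}\right\rceil=O\bigl(n^6\eps^{-3}\log(n/\eps)\bigr).
\]
Add worthless goods of grade $1$ at the bottom of the rankings until $n$ divides $|J|$. Let $\hat v_i(j)=g_i(j)/q$, so that $v_i(j)\le\hat v_i(j)\le v_i(j)+1/q$.

In round $t$, let $J_t$ be the set of remaining goods. For a valuation $w$, let $\Delta_i^t(w)$ be the value under $w$ of agent $i$'s top-ranked good in $J_t$ minus that of her $n$th-ranked good in $J_t$. The round is \emph{steep} if $\Delta^t_i(\hat v_i)>\delta$ for some $i$, and \emph{gentle} otherwise. The rule matches each agent $i$ to a distinct good $\mu_i^t\in J_t$ and places that good in $B_i$. The matching is chosen as follows.
\begin{itemize}
\item In a steep round, take a maximum-weight matching for $\hat v$. Break ties by minimizing the sum of the positions of the matched goods in the agents' rankings.
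\item In a gentle round, run the eating procedure of \citet{BM01} on $J_t$ for one unit of time: each agent eats her best unfinished good at unit speed. The amounts eaten form a matrix with row sums $1$ and column sums at most $1$. By the Birkhoff--von Neumann theorem, write it as a convex combination of matchings that cover all agents, and sample one of them.
\end{itemize}
Both steps take polynomial time.

\begin{clm}\label{clm:rounds}
In every round, $\mu_i^t$ is among agent $i$'s top $n$ goods in $J_t$. Moreover, $\sum_t\Delta_i^t(w)\le n-1$ for every $w:J\to[0,1]$ that does not increase down her ranking.
\end{clm}
\begin{proof}
We first note that every good of $J_t$ that agent $i$ ranks above $\mu_i^t$ is matched in round $t$. In a steep round this follows from optimality and the tie-breaking rule. In a gentle round such a good was eaten completely, so it appears in every matching of the convex combination.

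The first statement follows, and so does the fact that each round removes agent $i$'s best remaining good. Let $b_t$ be the value under $w$ of that good in round $t$, with $b_t=0$ after the last round. Her top $n-1$ goods of $J_t$ are all gone within $n-1$ rounds. Hence $\Delta_i^t(w)\le b_t-b_{t+n-1}$, and the sum over $t$ is at most $b_1+\dots+b_{n-1}\le n-1$.
\end{proof}

Fix a consistent profile $v$. Let $B_k'$ and $B_k''$ be the parts of $B_k$ formed in the steep and gentle rounds, respectively.

\begin{clm}\label{clm:steep}
There is always a vector $p\in[0,1]^n$ with $v_i(B'_k)+p_k\le v_i(B'_i)+p_i+\gamma$ for all $i$ and $k$.
\end{clm}
\begin{proof}
Delete all goods allocated in gentle rounds. Each steep round still takes a maximum-weight matching for $\hat v$ among the goods that remain. So Theorem~\ref{thm:BDN} gives $p\in[0,1]^n$ with $\hat v_i(B'_k)+p_k\le\hat v_i(B'_i)+p_i$ for all $i$ and $k$. By Claim~\ref{clm:rounds}, there are at most $n^2/\delta$ steep rounds. Replacing $\hat v_i$ by $v_i$ does not raise the left side, and lowers the right side by at most $n^2/(\delta q)\le\gamma$.
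\end{proof}

\begin{clm}\label{clm:gentle}
With probability at least $1-\eps$, we have $v_i(B''_k)\le v_i(B''_i)+\gamma$ for all $i$ and $k$.
\end{clm}
\begin{proof}
Fix $i$ and $k$. We truncate the values from below, in the spirit of the modified valuations of \cite{BDN20}. In a gentle round, let $f_t(j)$ be the maximum of $v_i(j)$ and the value of agent $i$'s $n$th-ranked good in $J_t$. Put
\[
Z_t=f_t(\mu_k^t)-f_t(\mu_i^t)\qquad\text{and}\qquad D_t=\Delta_i^t(v_i).
\]
In a steep round put $Z_t=D_t=0$. By Claim~\ref{clm:rounds}, truncation does not change the value of $\mu_i^t$. Thus $v_i(B_k'')-v_i(B_i'')\le\sum_tZ_t$.

The number $D_t$ is determined before round $t$, and $|Z_t|\le D_t\le\delta+1/q\le2\delta$. By Claim~\ref{clm:rounds}, we always have $\sum_tD_t^2\le2\delta n$. In a gentle round, agent $i$ eats from any given prefix of her ranking for as long as some of it is left, so she eats at least as much of it as agent $k$ does. Since $f_t$ does not increase down her ranking, the expectation of $Z_t$ given the earlier rounds is at most zero.

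By Hoeffding's lemma, for $\alpha>0$ the conditional expectation of $\exp(\alpha Z_t-\alpha^2D_t^2/2)$ is at most $1$. Therefore $\mathbb E\exp(\alpha\sum_tZ_t)\le\exp(\alpha^2\delta n)$. Markov's inequality with $\alpha=\gamma/(2\delta n)$ gives
\[
\Pr\Bigl[\sum_tZ_t>\gamma\Bigr]\ \le\ \exp\Bigl(-\frac{\gamma^2}{4\delta n}\Bigr)\ =\ \frac{\eps}{n^2}.
\]
A union bound over $i$ and $k$ completes the proof.
\end{proof}

Suppose the event in Claim~\ref{clm:gentle} occurs, and take $p$ from Claim~\ref{clm:steep}. The matrix $V_{i,k}=v_i(B_k)+p_k$ satisfies $V_{i,k}\le V_{i,i}+2\gamma$. By Theorem~\ref{thm:KMS}, it has a settlement $(\pi,p')$ with every payment at most $2\gamma(n-1)<\eps$. Then $(\pi,p+p')$ is a settlement for the bundling, and we have proved our last theorem.

\begin{restateC}
For every $n\ge2$ and $0<\eps<1$ there is a $q=O(n^6\eps^{-3}\log(n/\eps))$ and a polynomial-time randomized rule that forms a bundling from $q$-reports with the following property. For any fixed consistent valuations, with probability at least $1-\eps$ there is a settlement that pays each agent at most $1+\eps$ dollars.\qed
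\end{restateC}

\end{document}
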